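# Optimal exponents for optimization over the standard simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Den Hertog and Elabwabi showed that three classes of functions on the standard simplex in $\mathbb R^m$ can be minimized to fixed accuracy $\epsilon$ in time polynomial in $m$. For each class, and for small fixed $\epsilon$, we give an algorithm with a smaller exponent of $m$, and a lower bound for all randomized methods that use function values. The best exponent in the number of evaluations is exactly $\lceil\frac14(L/\epsilon)^{2/\alpha}\rceil$ for Lipschitz functions of order $\alpha$ with constant $L$. It is within 2 of $(\frac32-\sqrt2)L/\epsilon$ for functions with Hessian bounded by $L$. For their class of analytic functions, with relative accuracy, it is $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.

For functions with bounded Hessian and smoothness of order $s>2$, we also obtain running time $C(\epsilon)\,m^{O(\epsilon^{-2/\min\{s,4\}})}$, where grid search needs $m^{\Omega(1/\epsilon)}$. The order of this exponent is optimal in the evaluation model for $s\le4$, and under the Strongish Planted Clique Hypothesis for $s>4$.

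**Keywords:** global optimization, standard simplex, PTAS, oracle complexity, sparse approximation, Lagrange interpolation

**AMS classification:** 90C60, 90C56, 90C26.

## 1 Introduction

We consider the problem of approximating

$$\underline f:=\min\{f(x):x\in\Delta_m\},\qquad \Delta_m:=\Big\{x\in\mathbb R^m:\sum_{i=1}^mx_i=1,\ x\ge0\Big\},\quad m\ge2 .$$

By the Motzkin–Straus theorem [19], the quadratic case contains the maximum stable set problem. Non-polynomial objectives arise, for instance, in portfolio optimization and in training neural networks; see [10].

De Klerk, Den Hertog and Elabwabi [10] proved that three classes of objectives can be minimized to any fixed accuracy in time polynomial in $m$. The degree of the polynomial grows with the accuracy. Our purpose is to find out how small this degree can be made.

### 1.1 Complexity of approximating minima

Let $\bar f$ be the maximum of $f$ on $\Delta_m$. A point $x\in\Delta_m$ has *absolute accuracy* $\epsilon$ if $f(x)-\underline f\le\epsilon$; this is the weak sense of [10]. It has *relative accuracy* $\epsilon$ if $f(x)-\underline f\le\epsilon(\bar f-\underline f)$. A PTAS attains every fixed relative accuracy in polynomial time.

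**Definition 1.1** *For a class $\mathcal F$, let $N(\mathcal F,m,\epsilon)$ be the least $q$ with the following property. Some adaptive, possibly randomized algorithm evaluates $f$ at no more than $q$ points of $\Delta_m$ and, for each $m$-variate $f\in\mathcal F$, returns a point of absolute accuracy $\epsilon$ with probability at least $2/3$. Define $N^{\rm rel}$ in the same way for relative accuracy.*

All our algorithms are deterministic. Their running time counts evaluations, arithmetic operations and comparisons. For fixed parameters, they evaluate $f$ at rational points with $O(\log m)$ bits per coordinate. They therefore also run in polynomial time in the bit model if, as assumed in [10], $f$ can be evaluated in polynomial time.

### 1.2 Known complexity results

Most known results concern search on the regular grid

$$\Delta(m,n):=\{x\in\Delta_m:nx\in\mathbb N_0^m\}.$$

This grid has at most $m^n$ points, and $\Theta(m^n)$ points for fixed $n$. With $n=O(1/\epsilon)$, grid search is a PTAS for quadratics (Bomze and De Klerk [5]) and for polynomials of fixed degree (De Klerk, Laurent and Parrilo [11]; see also [12]). The faster convergence proved in [13] involves a constant that depends on the polynomial. Bernasconi et al. [4] recently gave quasi-polynomial schemes for polynomials on subsets of the simplex.

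The results of [10] for the three classes defined below are as follows.

- For Lipschitz functions of order $\alpha$, grid search with $n=\lceil(2L/\epsilon)^{2/\alpha}\rceil$ gives absolute accuracy $\epsilon$. (Theorem 4.1 there prints the power $1/(2\alpha)$, but its proof gives $2/\alpha$.)
- For Hessians bounded by $L$, it suffices to take $n=\lceil L/(2\epsilon)\rceil$.
- For the analytic class there is a PTAS. It uses $m^{\Theta(1/\epsilon)}$ evaluations, and the exponent in its running time is $\exp(\Theta(\epsilon^{-1}\ln\epsilon^{-1}))$.

Later work relevant to Lipschitz objectives includes the study of distances to the grid by Bomze, Gollowitzer and Yıldırım [6], sparsification by sampling (Barman [3]), and approximation schemes under an $\ell_1$ constraint (Mintz and Aswani [18]).

A sharper analysis of grid search cannot give our bounds. Every $x\in\Delta(m,n)$ has $\|x\|^2\ge1/n$. For large $m$, the functions $L\|x\|^\alpha$ and $\frac L2\|x\|^2$ therefore force $n\ge(L/\epsilon)^{2/\alpha}$ and $n\ge L/(2\epsilon)$, respectively. The second example also shows that grid search gains nothing from higher smoothness.

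### 1.3 New results

#### Notation

Unmarked norms are Euclidean. We write $[m]=\{1,\dots,m\}$, $e_i$ for the unit vectors, and $u_m$ for the barycenter of $\Delta_m$. For $A\subseteq[m]$, put $x(A)=\sum_{i\in A}x_i$, and let $x_A$ be $x$ with the entries outside $A$ set to zero. The *mass* of $x\ge0$ is $|x|=x([m])$.

Differentiability refers to a neighbourhood of $\Delta_m$, and

$$\|D^jf(x)\|:=\max_{\|h\|=1}|D^jf(x)[h,\dots,h]|,\qquad \|D^jf\|_\infty:=\max_{x\in\Delta_m}\|D^jf(x)\|.$$

By Banach's theorem on symmetric multilinear forms [2], the first maximum does not change if the $j$ unit vectors are allowed to differ.

#### Function classes

For $s>0$ and $r=\lceil s\rceil-1$, let

$$\mathrm{Lip}_L(s):=\{f\in C^r:\|D^rf(x)-D^rf(y)\|\le L\|x-y\|^{s-r}\ \ \forall x,y\in\Delta_m\}.$$

For $s>1$, the Taylor polynomial $P_a$ of degree $r$ of such a function satisfies

$$|f(x)-P_a(x)|\le L\|x-a\|^s\qquad(a,x\in\Delta_m).\tag{1.1}$$

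The three classes of [10] are $\mathrm{Lip}_L(\alpha)$ with $0<\alpha\le1$, the class

$$\mathcal H_L:=\{f\in C^2:\|D^2f\|_\infty\le L\},$$

and, for an integer $\bar k\ge1$, the class

$$\mathcal A_{L,\bar k}:=\Big\{f\in C^\infty:\|D^{j+1}f\|_\infty\le2\pi L\Big(\frac j{4\sqrt2e}\Big)^jj^2(\bar f-\underline f)\ \ \forall j\ge\bar k\Big\}.$$

#### Main results

Bounds such as $O(m^\kappa)$ and $\Omega(m^\kappa)$ refer to $m\to\infty$, with $\epsilon$ and the class fixed. Constants hidden in an exponent depend on neither $m$ nor $\epsilon$.

**Theorem 1.1** *Let $L>0$.*

*(a) If $0<\alpha\le1$ and $0<\epsilon<L$, then*

$$N(\mathrm{Lip}_L(\alpha),m,\epsilon)=\Theta(m^\kappa),\qquad\kappa=\Big\lceil\tfrac14(L/\epsilon)^{2/\alpha}\Big\rceil.$$

*(b) If $0<\epsilon\le L/24$, then $N(\mathcal H_L,m,\epsilon)$ is $\Omega(m^\kappa)$ and $O(m^{\kappa+2})$, where*

$$\kappa=\Big\lfloor\big(\tfrac32-\sqrt2\big)L/\epsilon\Big\rfloor.$$

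*(c) Fix $\bar k\ge1$. For sufficiently small $\epsilon$, the number $N^{\rm rel}(\mathcal A_{L,\bar k},m,\epsilon)$ is $\Omega(m^{\kappa_-})$ and at most $m^{\kappa_+}$, where*

$$\kappa_\pm=(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\qquad(\epsilon\to0).$$

*The algorithms for (a) and (b) take time $O(m^2)$ per evaluation. The algorithm for (c) is a PTAS with running time $m^{O(1/\epsilon)}$.*

Up to rounding and the additive 2, parts (a) and (b) divide the best possible exponent of grid search by $4$ and by $3+2\sqrt2\approx5.83$. With more smoothness, the order of the exponent drops in the running time as well.

**Theorem 1.2** *Let $s>2$ and $\mathcal F=\mathrm{Lip}_L(s)\cap\mathcal H_L$. There are $c_s,C_s>0$, depending only on $s$, such that the following hold.*

*(a) If $0<\epsilon\le c_sL$, then $N(\mathcal F,m,\epsilon)$ is $\Omega(m^{c_s(L/\epsilon)^{2/s}})$ and $O(m^{C_s(L/\epsilon)^{2/s}})$.*

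*(b) If $0<\epsilon\le L$, then absolute accuracy $\epsilon$ can be attained on $\mathcal F$ in time*

$$C(s,L/\epsilon)\;m^{C_s(L/\epsilon)^{2/\min\{s,4\}}}.$$

*(c) Let $s\ge4$ and assume the Strongish Planted Clique Hypothesis (see §7). Then, for no function $C$, can absolute accuracy $\epsilon$ be attained in $C(\epsilon)m^{o(\epsilon^{-1/2})}$ bit operations for all explicitly given cubic polynomials in $\mathcal F$.*

The *orders* of the exponents in Theorem 1.1(a),(b) and Theorem 1.2(a) can be obtained by combining Schütt's entropy estimates [21] with classical bump function arguments [20]. The time bound $m^{O(1/\epsilon)}$ in Theorem 1.1(c) rests on a standard curvature estimate. To our knowledge, the sharp constants, the evaluation bounds in Theorem 1.1(c), and Theorem 1.2(b),(c) are new.

## 2 Sparse approximation on the simplex

Every point of $\Delta_m$ is known to lie within $1/(2\sqrt k)$ of a vector with $k$ nonzero entries [14, Chapter 2]. We first show that these entries can be discretized at no loss.

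Let $Z(m,k)$ consist of the vectors in $[0,1]^m$ with at most $k$ nonzero entries, all of them multiples of $1/(2k)$. For $k\le m$ there are at most $\binom mk(2k+1)^k$ of them, and for $k>m$ there are $(2k+1)^m$. In both cases $|Z(m,k)|\le(9m)^k$. Let $\mathcal N(m,k)$ be the set of their Euclidean projections onto $\Delta_m$. Each projection can be computed by sorting.

**Lemma 2.1** *For $x\in\Delta_m$ and $k\ge1$, one can compute in polynomial time a point $a(x)\in\mathcal N(m,k)$ with $\|x-a(x)\|\le1/(2\sqrt k)$.*

**Proof.** Put $h=1/(2k)$. Projection is nonexpansive, so it suffices to find $z\in Z(m,k)$ with $\|x-z\|^2\le kh^2$. If $k\ge m$, round every entry down to a multiple of $h$.

Otherwise, let $A$ index the $k$ largest entries of $x$, and let $t=\min_{i\in A}x_i$. Set $z_i=h\max\{1,\lfloor x_i/h\rfloor\}$ on $A$ and $z_i=0$ elsewhere. For $i\in A$,

$$(x_i-z_i)^2\le h^2+t(x_i-2h).$$

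This is clear if $x_i\ge2h$. If $x_i<2h$, the left side equals $h^2+x_i(x_i-2h)$, and $x_i\ge t$. The entries outside $A$ contribute at most $t(1-x(A))$. Hence

$$\|x-z\|^2\le kh^2+t(x(A)-1)+t(1-x(A))=kh^2.\qquad\square$$

For bounded Hessians we need a two-step approximation. Put $c_*=\frac32-\sqrt2$ and $\sigma_*=\sqrt2-1$. Then $\sigma_*^2=2c_*$, and

$$\frac{\sigma(1-\sigma)}{1+\sigma}=2c_*-\frac{(\sigma-\sigma_*)^2}{1+\sigma}\qquad(0\le\sigma\le1).\tag{2.1}$$

**Lemma 2.2** *For $x\in\Delta_m$ and $k\ge1$, there are $z\in\Delta_m$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ and a set $A$ of at most $k$ indices such that*

$$\|z-x\|^2+\|z-z_A\|^2\le2c_*/k.$$

**Proof.** If $x$ has at most $k$ nonzero entries, take $z=x$. Otherwise, let $A$ index the $k$ largest entries, and put $\sigma=x(A)$ and $\beta=\sigma/(1+\sigma)$. Define $z_i=x_i+\beta(1-\sigma)/k$ on $A$ and $z_i=(1-\beta)x_i$ elsewhere. Since $\|x-x_A\|^2\le\sigma(1-\sigma)/k$, the quantity to be bounded is at most

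$$\frac{\beta^2(1-\sigma)^2+(\beta^2+(1-\beta)^2)\sigma(1-\sigma)}k=\frac{\sigma(1-\sigma)}{k(1+\sigma)}.$$

Now use (2.1). $\square$

We also record the usual sampling bound for the grid (cf. [8, 10, 12]).

**Lemma 2.3** *If $|D^2f(x)[y-y',y-y']|\le M$ for all $x,y,y'\in\Delta_m$, then*

$$\min_{\Delta(m,n)}f\le\underline f+\frac M{2n}.$$

*For $f\in\mathcal H_L$ one may take $M=2L$.*

**Proof.** Draw indices $i_1,\dots,i_n$ independently from the distribution given by a minimizer $x^*$. Put $X_j=(e_{i_1}+\dots+e_{i_j}+(n-j)x^*)/n\in\Delta_m$. The increment $X_{j+1}-X_j=(e_{i_{j+1}}-x^*)/n$ has conditional mean zero. Taylor's theorem gives $\mathbb Ef(X_{j+1})\le\mathbb Ef(X_j)+M/(2n^2)$. Finally, $X_0=x^*$ and $X_n\in\Delta(m,n)$. $\square$

## 3 Complexity analysis using sparse approximation

The lower bounds of this section hide a bump function in a few unknown coordinates.

**Lemma 3.1** *Let $0\le k<K$ be integers and $\gamma>0$. Suppose that $g:\mathbb R^K\to\mathbb R$ satisfies $g(u_K)<-\epsilon$ and vanishes at every point with at most $k$ entries larger than $\gamma$. If $\mathcal F$ contains $f(x)=g(x_{i_1},\dots,x_{i_K})$ for all distinct $i_1,\dots,i_K$, then $N(\mathcal F,m,\epsilon)=\Omega(m^{k+1})$.*

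**Proof.** Fix the random choices of an algorithm with $q$ evaluations, and answer every evaluation by zero. Including the output, this produces at most $q+1$ points. Each has fewer than $1/\gamma$ entries larger than $\gamma$.

Choose the distinct indices uniformly at random. At each of these points, $f$ is nonzero with probability at most $\binom K{k+1}(\gamma m)^{-k-1}$. If $f$ vanishes at all of them, the algorithm returns a point of value $0$, although $\underline f<-\epsilon$. Averaging over its random choices gives $(q+1)2^K(\gamma m)^{-k-1}\ge2/3$. $\square$

### 3.1 Lipschitz functions

**Proof of Theorem 1.1(a).** By Lemma 2.1, the best point of $\mathcal N(m,\kappa)$ has error at most $L(4\kappa)^{-\alpha/2}\le\epsilon$. Finding it takes at most $(9m)^\kappa$ evaluations.

For the lower bound, put $k=\kappa-1$ and $K=\max\{2k,1\}$. For $\gamma<1/K$, a point with at most $k$ entries larger than $\gamma$ has distance at least

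$$\rho:=\sqrt{K-k}\,(1/K-\gamma)\tag{3.1}$$

from $u_K$. As $\gamma\to0$, this tends to $1/(2\sqrt k)$ if $k\ge1$, and to $1$ if $k=0$. In both cases $L\rho^\alpha>\epsilon$ for small $\gamma$. Apply Lemma 3.1 to $g(w)=L\min\{0,\|w-u_K\|^\alpha-\rho^\alpha\}$. $\square$

### 3.2 Functions with bounded Hessian

The algorithm takes a proximal step from every point of a sparse grid.

**Proof of Theorem 1.1(b), upper bound.** Put $k=\kappa+1$ and $\eta=\epsilon-c_*L/k>0$. Choose an integer $n$ with $Lk/n^2\le\eta$. For each $b\in[0,1]^m$ with at most $k$ nonzero entries, all multiples of $1/n$, consider

$$F_b(x)=f(x)+\tfrac L2\|x-b\|^2.$$

There are $O(m^k)$ such functions. Each is convex on $\Delta_m$ and has Hessian bounded by $2L$.

Apply Lemma 2.2 to a minimizer $x^*$ of $f$, obtaining $z$ and $A$. The point $x^*$ lies in the relative interior of a face containing $z$. Thus $Df(x^*)[z-x^*]=0$, and $f(z)\le\underline f+\frac L2\|z-x^*\|^2$. Round $z_A$ down to obtain $b$. Then $\|z-b\|^2\le\|z-z_A\|^2+k/n^2$, so

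$$F_b(z)\le\underline f+c_*L/k+\eta/2.$$

We minimize every $F_b$ by a derivative-free form of the Frank–Wolfe method [8, 15]. Start from $x^0=e_1$. With $t_j=2/(j+2)$, let $x^{j+1}$ minimize $F_b$ among the $m$ points $(1-t_j)x^j+t_je_i$. Average the Taylor bounds at these points with weights $z_i$, and use convexity. This gives

$$F_b(x^{j+1})\le(1-t_j)F_b(x^j)+t_jF_b(z)+2Lt_j^2.$$

By induction, $F_b(x^j)\le F_b(z)+8L/(j+2)$ for $j\ge1$.

Take $\lceil16L/\eta\rceil$ steps for each $b$. Since $f\le F_b$, the final iterate with the smallest value of $f$ has accuracy $\epsilon$. The number of evaluations is $O(m^{k+1})$. $\square$

The matching example is built by a sup-convolution, as in the regularization of Lasry and Lions [16].

**Proof of Theorem 1.1(b), lower bound.** Put $k=\kappa-1$, which is at least $1$. Let $K\ge2k$ be the integer nearest to $k/\sigma_*$. Then $|k/K-\sigma_*|\le\sigma_*/(4k)$, and (2.1) with $\sigma=k/K$ gives

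$$V:=\frac{K-k}{2K(K+k)}\ge\frac{c_*}k\Big(1-\frac1{16k^2}\Big)>\frac{c_*}{k+1}\ge\frac\epsilon L.$$

Let $E\subset\mathbb R^K$ be the set of points with at most $k$ entries larger than $2\gamma$, and define

$$\psi(x)=\sup_{w\in\mathbb R^K}\Big\{\tfrac14\operatorname{dist}(w,E)^2-\tfrac12\|w-x\|^2\Big\}.$$

This function is finite because $0\in E$, and it vanishes on $E$. The function $\psi+\frac12\|\cdot\|^2$ is a supremum of affine functions, hence convex. Moreover,

$$\psi(x)-\tfrac12\|x\|^2=\sup_w\Big\{\tfrac14\big(\operatorname{dist}(w,E)^2-\|w\|^2\big)-\|x-w/2\|^2\Big\}.$$

The first term in braces is an infimum of affine functions of $w$. The expression in braces is therefore jointly concave, and $\psi-\frac12\|\cdot\|^2$ is concave.

Taking all entries of $w$ equal to $t=2/(K+k)$ gives, for small $\gamma$,

$$\psi(u_K)\ge\tfrac14(K-k)(t-2\gamma)^2-\tfrac K2(t-1/K)^2.$$

The right side tends to $V$ as $\gamma\to0$. Fix $\gamma$ with $\psi(u_K)>\epsilon/L$.

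Let $\tilde\psi$ be the convolution of $\psi$ with a smooth probability density supported in a ball of radius at most $\gamma$ about $0$. Take the radius so small that $\tilde\psi(u_K)>\epsilon/L$. Convolution preserves the convexity and concavity just shown, so $\tilde\psi$ has Hessian bounded by $1$. It vanishes at points with at most $k$ entries larger than $\gamma$. Apply Lemma 3.1 to $g=-L\tilde\psi$. $\square$

## 4 Local Lagrange interpolation

Taylor polynomials can be recovered from values on a small copy of the grid. The proof extends the bound of Bos [7] on the Lebesgue function to points outside the simplex.

**Lemma 4.1** *Let $r\ge1$ be an integer, $s>r$ and $\eta>0$. There is a rational $t=t(r,s,\eta)\in(0,1]$ with the following property. Suppose that $a\in\Delta_m$, that $P$ is a polynomial of degree at most $r$, and that $|f(x)-P(x)|\le M\|x-a\|^s$ on $\Delta_m$. Then the Lagrange interpolant $Q$ of $f$ at the nodes $(1-t)a+t\Delta(m,r)$ satisfies*

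$$|Q(x)-P(x)|\le\eta M\qquad\text{whenever }\textstyle\sum_ix_i=1\text{ and }\|x-a\|_1\le2.$$

**Proof.** Put $v=a+(x-a)/t$, so that $\|v\|_1\le3/t$. The nodes correspond to $v=\beta/r$ with $\beta\in\mathbb N_0^m$ and $|\beta|=r$. The fundamental polynomials are $l_\beta(v)=\prod_i\binom{rv_i}{\beta_i}$.

For real $w$, the number $|\binom wj|$ is at most the coefficient of $T^j$ in $(1-T)^{-|w|}$. Multiplying these series gives

$$\sum_\beta|l_\beta(v)|\le\binom{r\|v\|_1+r-1}r\le\frac{(4r/t)^r}{r!}\le(4e/t)^r.$$

Interpolation reproduces $P$ on the hyperplane $\sum_i x_i=1$, and $|f-P|\le M(\sqrt2t)^s$ at the nodes. Hence $|Q(x)-P(x)|\le2^{s/2}(4e)^rt^{s-r}M$. Choose $t$ small. $\square$

**Corollary 4.1** *Let $r,s$ be as above. Suppose that for every $a\in\Delta_m$ some polynomial $P_a$ of degree at most $r$ satisfies $|f(x)-P_a(x)|\le M\|x-a\|^s$ on $\Delta_m$. For any $k,n\ge1$, and without knowing $M$, one can use at most $(9m)^km^r$ evaluations to find $x\in\Delta_m$ with*

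$$f(x)\le\min_{\Delta(m,n)}f+4M(4k)^{-s/2}.$$

**Proof.** For each $a\in\mathcal N(m,k)$, form the interpolant $Q_a$ of Lemma 4.1 with $\eta=(4k)^{-s/2}$. By Lemma 2.1, the function $\tilde f(x)=Q_{a(x)}(x)$ differs from $f$ by at most $2M(4k)^{-s/2}$ on $\Delta_m$. Return a minimizer of $\tilde f$ on $\Delta(m,n)$. This step needs no further values of $f$. $\square$

## 5 Complexity analysis using local interpolation

### 5.1 Analytic functions

Let $f\in\mathcal A_{L,\bar k}$ and $R=\bar f-\underline f$. Since $j!\ge(j/e)^j$,

$$\frac{\|D^{j+1}f\|_\infty}{(j+1)!}\le2\pi Lj(4\sqrt2)^{-j}R\le2LR\qquad(j\ge\bar k).\tag{5.1}$$

The next lemma bounds second derivatives along the simplex by the range. Bounds of this kind for polynomials are used in [4].

**Lemma 5.1** *Every $f\in\mathcal A_{L,\bar k}$ satisfies the hypothesis of Lemma 2.3 with $M=C(L,\bar k)R$.*

**Proof.** Fix $x\in\Delta_m$, and put $q(h)=D^2f(x)[h,h]$ and $d=\max\{\bar k,2\}$. For $y\in\Delta_m$, consider the Taylor polynomial of degree $d$ at $0$ of $t\mapsto f(x+t(y-x))-f(x)$. By (5.1), it is bounded on $[0,1]$ by $(1+2^{(d+3)/2}L)R$. Equivalence of norms on univariate polynomials of degree $d$ gives $|q(y-x)|\le C'(L,\bar k)R$. Now use

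$$q(y-y')=2q(y-x)+2q(y'-x)-4q\big(\tfrac12(y+y')-x\big).\qquad\square$$

A single Taylor expansion, as used in tractability theory [22], would lead to an exponent of order $\ln(1/\epsilon)$. We gain by expanding around all points of a net.

**Proof of Theorem 1.1(c), upper bound.** Put $\ell=\ln(1/\epsilon)$ and

$$k=\Big\lceil\frac\ell{(\ln\ell)^2}\Big\rceil,\qquad s=\max\Big\{\bar k+1,\Big\lceil\frac{2\ln(16L/\epsilon)}{\ln(4k)}\Big\rceil\Big\}.$$

By Lemmas 2.3 and 5.1, some $n=O(1/\epsilon)$ makes the grid error at most $\epsilon R/2$. By (5.1), Corollary 4.1 applies with $r=s-1$ and $M=2LR$. Its additional error is at most $8LR(4k)^{-s/2}\le\epsilon R/2$.

The number of evaluations is at most $m^{5k+s}$, and $5k+s=(2+o(1))\ell/\ln\ell$. Each of the at most $m^n$ values of $\tilde f$ costs $m^{O(s)}$ operations, so the time is $m^{O(1/\epsilon)}$. $\square$

The class contains no bump functions. We instead hide one monomial in a random form. The information estimate is of the kind used for adaptive sensing [1].

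**Proof of Theorem 1.1(c), lower bound.** For an integer $K\ge2$, put

$$b=\min\{L,1\}32^{-K},\qquad\mu=\tfrac12bK^{-K/2},\qquad\lambda=\mu K^K.$$

Take the largest $K$ with $\epsilon\le\mu/8$. Since $\ln(1/\mu)=\frac12K\ln K+O(K)$, we have $K=(2+o(1))\ell/\ln\ell$. We show that $\Omega(m^{K-1})$ evaluations are needed.

Let $U$ range over the $J=\binom{m-1}K$ subsets of $[m-1]$ of size $K$, and write $x^U=\prod_{i\in U}x_i$. For $\xi\in\mathbb R^J$, define

$$p_\xi(x)=\sum_U\xi_Ux^U,\qquad f_\xi(x)=x_m+p_\xi(x).$$

Let $\|p\|_B$ denote the maximum of $|p|$ on the Euclidean unit ball.

*Membership in the class.* Suppose $\|p_\xi\|_B\le b$. Since $f_\xi(e_m)=1$ and $f_\xi(e_1)=0$, the range of $f_\xi$ lies between $1$ and $2$. For $1\le j<K$, Banach's theorem gives

$$\|D^{j+1}f_\xi\|_\infty\le\frac{K!\,b}{(K-j-1)!}\le L\,16^{-K}(j+1)!\le2\pi L\Big(\frac j{4\sqrt2e}\Big)^jj^2.$$

Higher derivatives vanish, so $f_\xi\in\mathcal A_{L,\bar k}$.

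*The random instance.* Let $g\in\mathbb R^J$ be standard Gaussian. The multilinear form

$$(y^1,\dots,y^K)\mapsto\sum_{i_1<\dots<i_K}g_{\{i_1,\dots,i_K\}}y^1_{i_1}\cdots y^K_{i_K}$$

has variance at most $1$ at unit vectors. Its norm is at most twice its maximum modulus over tuples from a $1/(2K)$-net of the sphere. There is such a net with at most $(1+4K)^m$ points. A union bound gives $\|p_g\|_B\le C_K\sqrt m$ with probability at least $0.9$, where $C_K$ depends only on $K$.

Put $\sigma=\mu/(8C_K\sqrt m)$. For a $K$-subset $S$ of $[m-1]$, take $\xi=\sigma g-\lambda e_S$, where $e_S$ is the unit vector of $\mathbb R^J$ indexed by $S$. On the event just described, $\|p_{\sigma g}\|_B\le\mu/8$. Also $\|\lambda x^S\|_B=b/2$. Thus $f_\xi$ belongs to the class, and its value at the uniform vector on $S$ is at most $-7\mu/8$. A point $x$ of relative accuracy $\epsilon$ then satisfies

$$-\mu/8-\lambda x^S\le f_\xi(x)\le-7\mu/8+2\epsilon\le-5\mu/8.$$

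Hence $x^S\ge K^{-K}/2$. When this inequality holds, we say that $x$ *detects* $S$. Since $\sum_Sx^S\le1$, a point detects at most $2K^K$ sets.

*The information bound.* Consider a successful algorithm with $q$ evaluations; we may assume $q<J$. For uniformly random $S$, its output detects $S$ with probability at least $0.6$. Fix its random choices so that this remains true.

Each evaluation reveals one linear functional of $\xi$. By Gram–Schmidt orthogonalization, we may assume that the $t$th answer is $\langle\xi,w_t\rangle$. Here $w_1,\dots,w_q$ are orthonormal, and $w_t$ depends only on earlier answers. Let $\mathbb P_S$ be the law of the answers for the set $S$, and let $\mathbb P_0$ be their law for $\xi=\sigma g$.

Given the past, the $t$th answer is normal with variance $\sigma^2$. Its mean is $-\lambda w_t(S)$ under $\mathbb P_S$ and zero under $\mathbb P_0$. The chain rule for relative entropy yields

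$$\frac1J\sum_S\mathrm{KL}(\mathbb P_0\|\mathbb P_S)=\frac{\lambda^2}{2\sigma^2J}\,\mathbb E_0\sum_{t=1}^q\sum_Sw_t(S)^2=\frac{q\lambda^2}{2\sigma^2J}.$$

Under $\mathbb P_0$, the average probability of detection is at most $2K^K/J\le0.1$ for large $m$. The average total variation distance between $\mathbb P_0$ and $\mathbb P_S$ is therefore at least $1/2$. By the inequalities of Pinsker and Jensen, the displayed quantity is at least $1/2$. Thus $q\ge\sigma^2J/\lambda^2=\Omega(m^{K-1})$. $\square$

### 5.2 Functions of finite smoothness

**Proof of Theorem 1.2(a).** For the upper bound, use (1.1), Lemma 2.3 and Corollary 4.1 with $n=\lceil2L/\epsilon\rceil$ and $k=\lceil(8L/\epsilon)^{2/s}\rceil$.

For the lower bound, fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\psi(w)=\chi(\|w\|^2)$. A derivative of $\psi$ at $w$ in the direction $h$ is computed within a plane containing $w$ and $h$. By rotation invariance, the derivatives of each order are bounded independently of the dimension. Hence the Hessian of $\psi$ and its Lipschitz constant of order $s$ are bounded by some $C=C(s)$.

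Take $K=2k$ and $\gamma=1/(4k)$, so that (3.1) gives $\rho=1/(4\sqrt k)$. Lemma 3.1 applies to

$$g(w)=-(L/C)\rho^s\,\psi\big((w-u_K)/\rho\big)$$

whenever $(L/C)(16k)^{-s/2}>\epsilon$. For small $\epsilon/L$ such a $k\ge1$ exists, and the largest one has $k+1\ge\frac1{16}(L/(C\epsilon))^{2/s}$. $\square$

## 6 Large Taylor coefficients

Corollary 4.1 saves evaluations, but it still searches a grid of size $m^{\Theta(1/\epsilon)}$. Two facts will let us avoid this search. The first is that few Taylor coefficients are large.

Let $s>2$, $r=\lceil s\rceil-1$ and $f\in\mathrm{Lip}_1(s)\cap\mathcal H_1$. Given $z\ge0$ with $|z|<1$, put $a=z+(1-|z|)u_m$ and $v_i=e_i-u_m$. For a tuple $I=(i_1,\dots,i_j)$ with $1\le j\le r$, repetitions allowed, write $y^I=y_{i_1}\cdots y_{i_j}$ and

$$c(I)=\frac1{j!}D^jf(a)[v_{i_1},\dots,v_{i_j}],\qquad\Phi_j(y)=\sum_{I\in[m]^j}c(I)y^I.$$

The map $y\mapsto\sum_iy_iv_i$ is an orthogonal projection. If $y\ge0$ and $|y|=1-|z|$, it sends $y$ to $z+y-a$. For such $y$, (1.1) gives

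$$\Big|f(z+y)-f(a)-\sum_{j=1}^r\Phi_j(y)\Big|\le\|y\|^s.\tag{6.1}$$

**Lemma 6.1** *There is $B=B(s)$ such that*

$$\sum_{i=1}^mc(J,i)^2\le B^2\qquad(2\le j\le r,\ J\in[m]^{j-1}).\tag{6.2}$$

*For fixed $\delta>0$, one can compute in time $O(m^{2r+2})$ numbers $\hat c(I)$, symmetric in the entries of $I$, with $|\hat c(I)-c(I)|\le\delta$ for all $I$.*

**Proof.** We use the following case of equivalence of norms. If a polynomial of degree at most $r$ in at most $r$ variables is bounded by $1$ on $\{\theta\ge0:\sum_l\theta_l\le1\}$, then its coefficients are bounded in terms of $r$.

For (6.2), it suffices by duality to bound $D^jf(a)[v_{i_1},\dots,v_{i_{j-1}},h]$ for $\|h\|\le1$. The function $\phi(x)=D^2f(x)[v_{i_1},h]$ is bounded by $1$ on $\Delta_m$. This settles $j=2$.

If $j\ge3$, then $\phi\in\mathrm{Lip}_1(s-2)$. Its Taylor polynomial of degree $r-2$ at $a$ is thus bounded by $1+2^{s/2}$ on $\Delta_m$. Substitute $a+\sum_{l=1}^{j-2}\theta_l(p_l-a)$ with $p_l\in\Delta_m$, and take the coefficient of $\theta_1\cdots\theta_{j-2}$. This bounds $D^{j-2}\phi(a)[p_1-a,\dots,p_{j-2}-a]$ in terms of $s$. Since $v_i=(e_i-a)-(u_m-a)$, (6.2) follows.

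For the second claim, take $Q$ from Lemma 4.1. Let $j!\,\hat c(I)$ be the coefficient of $\theta_1\cdots\theta_j$ in $Q(a+\sum_l\theta_lv_{i_l})$. As $\|v_i\|_1\le2$, the same equivalence of norms gives $|\hat c(I)-c(I)|\le\delta$ once $\eta$ is small in terms of $r$ and $\delta$. There are $O(m^r)$ tuples, and $Q$ has at most $m^r$ terms in Lagrange form. $\square$

The second fact is combinatorial: if small sets generate little weight through a system of triples, then the triples themselves have little weight.

**Lemma 6.2** *Let $V$ be a finite set with positive weights $y_i$ and $y(V)\le1$. Let $H\subseteq V^3$ be invariant under permuting coordinates, and put*

$$\operatorname{cl}(T)=T\cup\{l:(i,j,l)\in H\text{ for some }i,j\in T\}.$$

*If $y(\operatorname{cl}(T))\le\tau|T|$ for all $T\subseteq V$, then $\sum_{(i,j,l)\in H}y_iy_jy_l\le75\tau^2$.*

**Proof.** Every weight is at most $\tau$. The triples $(i,i,l)$ contribute at most $\sum_iy_i^2\,y(\operatorname{cl}\{i\})\le\tau^2$. All triples with a repeated entry thus contribute at most $3\tau^2$.

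Let $V'\subseteq V$ be nonempty. For $l\in V'$, let $G_l$ be the graph on $V'\setminus\{l\}$ with edges $\{i,j\}$, $i\ne j$, for $(i,j,l)\in H$. Put $d_l=\sum_{\{i,j\}\in G_l}y_iy_j$. We claim that $d_l\le12\tau^2$ for some $l\in V'$.

Form $T\subseteq V'$ by including each $i$ independently with probability $y_i/(2\tau)$. The number $X_l$ of edges of $G_l$ inside $T$ has mean $\lambda_l=d_l/(4\tau^2)$. The neighbours of $i$ in $G_l$ lie in $\operatorname{cl}\{i,l\}$, so their inclusion probabilities sum to at most $1$. Counting disjoint, equal and adjacent pairs of edges gives $\mathbb EX_l^2\le\lambda_l^2+\lambda_l+2\lambda_l$. By the Cauchy–Schwarz inequality,

$$\mathbb P(l\in\operatorname{cl}(T))\ge\mathbb P(X_l>0)\ge\frac{\lambda_l}{\lambda_l+3}.$$

If all $\lambda_l$ exceeded $3$, we would have $\mathbb E\,y(\operatorname{cl}(T))>y(V')/2=\tau\,\mathbb E|T|$. This contradicts the hypothesis and proves the claim.

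Starting from $V$, repeatedly delete an element given by the claim. This shows that the unordered triples of distinct elements have total weight at most $12\tau^2y(V)$. Each has six orderings. $\square$

## 7 Complexity analysis using a search tree

The algorithm builds a grid point in stages. Guessing an arbitrary index costs a factor $m$, and we allow only $k$ such guesses. Choosing from a set of bounded size costs only a constant factor. Keeping a bounded list of interchangeable candidates is a familiar device from parameterized algorithms; compare the representative sets in [9].

### 7.1 The algorithm

After scaling, let $L=1$ and $\epsilon\le1$. Put $n=\lceil4/\epsilon\rceil$. An integer $k\ge1$ and numbers $\delta,p\in(0,1)$ will be chosen in terms of $s$ and $\epsilon$. "Bounded" means bounded in terms of $s$ and $\epsilon$.

A *state* is a vector $z\in\frac1n\mathbb N_0^m$ with $|z|\le1$. At a state with $|z|<1$, compute the numbers $\hat c(I)$ of Lemma 6.1 and the following objects.

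1. A tuple $I$ of length between $2$ and $r$ is *heavy* if $|\hat c(I)|>2\delta$. By (6.2), each $J$ has at most $B^2/\delta^2$ heavy extensions $(J,i)$. All other tuples of these lengths have $|c(I)|\le3\delta$. The heavy pairs of distinct indices form a graph $G$ on $[m]$ of bounded degree.

2. A *piece* is a nonzero $w\in\frac1n\mathbb N_0^m$ with $|w|\le1$ whose support is connected in $G$. Its *price* is
$$\pi(w)=\sum_i\hat c(i)w_i+\sum_{i,i'}\hat c(i,i')w_iw_{i'}.$$
Supports have at most $n$ elements. Each index therefore occurs in at most $\Lambda$ pieces, for some bounded $\Lambda$.

3. For each mass in $\{1/n,\dots,1\}$, list the $\lceil\Lambda/p\rceil$ cheapest pieces of that mass, or all of them if there are fewer. Let $W$ be the union of the supports of the listed pieces.

4. For $T\subseteq[m]$, let $\Gamma(T)$ consist of $W$, all indices within distance $n$ of $T$ in $G$, and all $i$ for which $(J,i)$ is heavy for some $J$ with entries in $T$. If $|T|\le k$, this set has bounded size.

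A *move* from $z$ selects a set $T$ and passes to a state $z+w$, where $w\ge0$ is nonzero and supported on $\Gamma(T)$. The *cost* of the move is $|T|$. The algorithm enumerates all sequences of moves from $z=0$ with total cost at most $k$. It evaluates $f$ at the states of mass $1$ that it reaches, and returns the best.

### 7.2 Analysis

**Proof of Theorem 1.2(b).** A sequence has at most $n$ moves. It involves at most $k$ arbitrary indices, and a bounded number of further choices from sets of bounded size. There are thus $O(m^k)$ sequences, and the time is $O(m^{k+2r+2})$.

Let $x^*$ minimize $f$ on $\Delta(m,n)$. By Lemma 2.3, $f(x^*)\le\underline f+\epsilon/4$. Choose $A\subseteq\operatorname{supp}x^*$ maximal such that $x^*_A$ can be reached at cost at most $k\,x^*(A)$. Such a set exists, since the empty set qualifies. Put

$$z=x_A^*,\qquad y=x^*-z,\qquad\tau=1/k.$$

If $y=0$, we are done. Otherwise, all objects below refer to the state $z$. We have

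$$y(\Gamma(T))\le\tau|T|\qquad\text{for all }T\subseteq[m].\tag{7.1}$$

Indeed, if this failed for some $T$, the move with $w=y_{\Gamma(T)}$ would cost less than $k|w|$, contradicting the maximality of $A$.

*Step 1: a lower bound for $f(x^*)$.* Split $y=\sum_ty^{(t)}$ according to the components of the subgraph of $G$ induced by $\operatorname{supp}y$. This gives at most $n$ pieces, with masses $\mu_t$. Each component lies in $\Gamma(\{i\})$ for any of its elements $i$. By (7.1), $\mu_t\le\tau$, and hence $\|y\|^2\le\tau$. Pairs joining different components are not heavy, so

$$\Phi_1(y)+\Phi_2(y)\ge\sum_t\pi(y^{(t)})-4\delta.$$

Now let $3\le j\le r$ and $V=\operatorname{supp}y$. Fix $J\in V^{j-3}$, and let $H$ consist of the triples $I\in V^3$ for which $(J,I)$ is heavy. For nonempty $T\subseteq V$, the set $\operatorname{cl}(T)$ lies in $\Gamma(T\cup J)$. By (7.1), its weight is at most $(j-2)\tau|T|$. Apply Lemma 6.2, multiply by $y^J$, and sum over $J$. The heavy tuples of length $j$ then have total weight at most $75(j-2)^2\tau^2$. Thus $|\Phi_j(y)|\le3\delta+75Bj^2\tau^2$. By (6.1),

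$$f(x^*)\ge f(a)+\sum_t\pi(y^{(t)})-\tau^{s/2}-75Br^3\tau^2-3r\delta.\tag{7.2}$$

*Step 2: a random point that the algorithm reaches.* Taking $T=\emptyset$ in (7.1) shows that $y(W)=0$. No $y^{(t)}$ is therefore listed. The list for the mass $\mu_t$ must then contain $\lceil\Lambda/p\rceil$ pieces, each of price at most $\pi(y^{(t)})$.

Choose $Y^{(t)}$ uniformly from this list, independently for each $t$, and put $Y=\sum_tY^{(t)}$. The state $z+Y$ has mass $1$ and is reached from $z$ by a move of cost zero. Each index lies in the support of $Y^{(t)}$ with probability at most $p$. The entries of $\mathbb EY^{(t)}$ are thus at most $p\mu_t$ and sum to $\mu_t$, so

$$\|\mathbb EY^{(t)}\|\le\mu_t\sqrt p.\tag{7.3}$$

*Step 3: an upper bound for $\mathbb Ef(z+Y)$.* For $j\ge2$, expand $\Phi_j(Y)$ multilinearly into terms indexed by labels $(t_1,\dots,t_j)$.

Suppose some label occurs exactly once, and condition on the other pieces. By (6.2), (7.3) and the Cauchy–Schwarz inequality, the term has expectation at most $B\sqrt p\,\mu_{t_1}\cdots\mu_{t_j}$. Such terms contribute at most $B\sqrt p$ for each $j$.

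For $j=2$, the remaining terms have $t_1=t_2$. Together with $\Phi_1(Y)$, they sum to at most $\sum_t\pi(y^{(t)})+2\delta$.

For $j\ge3$, each remaining term is at most $B\mu_{t_1}\cdots\mu_{t_j}$. Equality of labels partitions $[j]$ into $b\le j/2$ blocks. Since $\sum_t\mu_t^d\le\tau^{d-1}$, one partition contributes at most $B\tau^{j-b}\le B\tau^2$. There are at most $j^j$ partitions.

Finally, the supports of the $Y^{(t)}$ are pairwise disjoint with probability at least $1-n^3p$. In that case $\|Y\|^2\le\tau$, and in all cases $\|Y\|\le1$. By (6.1),

$$\mathbb Ef(z+Y)\le f(a)+\sum_t\pi(y^{(t)})+\tau^{s/2}+Br^{r+1}\tau^2+2\delta+rB\sqrt p+n^3p.$$

Comparing with (7.2), we obtain a constant $C'_s$ such that

$$\mathbb Ef(z+Y)-f(x^*)\le2k^{-s/2}+C_s'k^{-2}+(3r+2)\delta+rB\sqrt p+n^3p.$$

Choose $k=O(\epsilon^{-2/\min\{s,4\}})$ so that the first two terms sum to at most $\epsilon/2$. Choose $\delta$ and $p$ so that the others sum to at most $\epsilon/4$. Some realization of $z+Y$ then has accuracy $\epsilon$, and the algorithm examines every realization. $\square$

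**Corollary 7.1** *Fix $L,L'>0$ and $\bar k\ge1$. The functions $f\in\mathcal A_{L,\bar k}$ with $\|D^2f\|_\infty\le L'(\bar f-\underline f)$ allow a PTAS with running time $C(\epsilon)m^{O(\epsilon^{-1/2})}$. In particular, this holds for all of $\mathcal A_{L,1}$.*

**Proof.** Let $R=\bar f-\underline f$. Apply Lemmas 2.3 and 5.1 to $f$ and $-f$. The range $\hat R$ of $f$ on a grid with a suitable constant denominator satisfies $R/2\le\hat R\le R$. If $\hat R=0$, then $f$ is constant.

Otherwise, put $s=\max\{4,\bar k+1\}$. By (5.1), $f/\hat R\in\mathrm{Lip}_{L''}(s)\cap\mathcal H_{L''}$ with $L''=\max\{1,2L',4L\,s!\}$. Apply Theorem 1.2(b). $\square$

### 7.3 A lower bound for cubic polynomials

The Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm [17] concerns the random graph $G(N,\frac12)$. It states that, for some $\theta\in(0,\frac12)$, no algorithm running in time $N^{o(\log N)}$ distinguishes this graph, with probability $2/3$, from the same graph with a planted clique of size $\lceil N^\theta\rceil$. We use the following consequence.

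**Theorem 7.1 ([17, Theorem 8])** *Under this hypothesis, for no function $C$ does an algorithm running in time $C(k)N^{o(k)}$ approximate the densest $k$-vertex subgraph of an $N$-vertex graph within a constant factor. This holds even if the graph is promised to contain a $k$-clique.*

**Proof of Theorem 1.2(c).** Let the graph $(V,E)$ contain a $k$-clique, $k\ge2$, and put $h=1/(2k)$. Use one variable for each vertex, one for each edge, and one slack variable. Define

$$f(x)=400\,D(x)+\sum_{vw\in E}(x_{vw}^2-2x_vx_wx_{vw}),\qquad D(x)=\sum_{v\in V}x_v(x_v-h)^2.$$

For $x$ in the simplex and a unit vector $\xi$,

$$\sum_{vw\in E}|\xi_v\xi_w|x_{vw}\le\tfrac12,\qquad\sum_{vw\in E}|\xi_{vw}|\big(|\xi_v|x_w+x_v|\xi_w|\big)\le\sqrt2.$$

Also $\|D^2 D\|_\infty\le6$, so the Hessian of $f$ is bounded by $2410$. Its derivatives of order at least three are constant. A fixed positive rational multiple of $f$ therefore lies in $\mathcal F$.

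Give weight $h$ to the vertices of the clique, weight $h^2$ to its edges, and the remaining mass to the slack variable. This shows that $\underline f\le-\binom k2h^4\le-h^2/16$. A point $x$ of absolute accuracy $\epsilon=h^2/32$ thus has $f(x)\le-h^2/32$.

Let $U=\{v:h/2\le x_v\le3h/2\}$, so that $|U|\le4k$, and let $E(U)$ be the set of edges inside $U$. For $v\notin U$ we have $x_v\le3|x_v-h|$. Hence

$$\sum_{v\in V\setminus U}x_v^2\le3\sqrt{D(x)},\qquad\sum_{v\in U}x_v^2\le3h/2.$$

Completing the square in each $x_{vw}$ gives

$$\begin{aligned}f(x)&\ge400D(x)-\sum_{vw\in E}x_v^2x_w^2\\&\ge400D(x)-\tfrac92h\sqrt{D(x)}-\tfrac92D(x)-(3h/2)^4|E(U)|\\&\ge-h^2/64-(3h/2)^4|E(U)|.\end{aligned}$$

It follows that $|E(U)|\ge k^2/81$.

If $|U|<k$, add arbitrary vertices. If $|U|>k$, repeatedly delete a vertex of least degree, which does not decrease the fraction of pairs that are edges. We obtain $k$ vertices spanning at least $\binom k2/648$ edges.

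Since $m\le|V|^2+1$ and $\epsilon=1/(128k^2)$, running time $C(\epsilon)m^{o(\epsilon^{-1/2})}$ would contradict Theorem 7.1. $\square$

#### Remarks

Theorem 1.2(c) is the only result here that uses a complexity hypothesis. The other lower bounds are unconditional, but they concern algorithms that access $f$ through its values.

The gains are in the exponent of $m$ for fixed $\epsilon$. The factor $C(s,L/\epsilon)$ produced by the search tree is very large, and we make no claim of practical efficiency.

## 8 Conclusion

For each of the three classes of [10], we have determined the best exponent of $m$ in the number of evaluations. The answer is exact for Lipschitz functions, accurate to within 2 for bounded Hessians, and asymptotically exact for the analytic class. The regular grid is optimal for none of them.

For functions with bounded Hessian, each additional order of smoothness lowers the order of the evaluation exponent. The running time follows it up to smoothness four. Beyond that order, under the Strongish Planted Clique Hypothesis, the cost of computation dominates the cost of evaluation. It remains open to close the additive gap in Theorem 1.1(b), and to obtain Theorem 1.2(b) with a moderate constant.
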